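\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\Res}{\mathop{\rm Res}}
\newcommand{\diag}{{\rm diag}}

\title{\bf The $M/M/1$ queue in two alternating environments:
transient solution and the limits of finite formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $M/M/1$ queue whose rates are switched, in both directions, by a
two-state Markov chain. For all positive arrival and service rates we express
the transient probabilities and the busy-period density through contour
integrals of Bessel functions. We then ask when a \emph{finite formula} exists.
Such a formula uses finitely many sums, products, derivatives, primitives and
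convolutions, starting from $1/t$ and from analytic functions whose Laplace
transforms are made of nested square roots and their exponentials. This covers
exponentials, Bessel functions of integer order, Gaussian kernels and error
functions. We prove that if the Laplace transform of a finite formula is
algebraic, then it is solvable by square roots. It follows that the queue has
finite formulas for exactly four explicit families of rates. Outside them, not
a single transient probability has one. For any finite number of environments
we obtain a criterion in terms of a Galois group. For the heavy-traffic limit
with two environments we give integral formulas for all parameters, and show
that finite formulas exist for exactly three families.
\end{abstract}

\section{Introduction}\label{s1}

The transient distribution of the $M/M/1$ queue can be written in finite terms,
by means of exponentials, modified Bessel functions and one integration (see
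Bailey \cite{Ba} and Syski \cite{Sy}). Much less is known when the rates
alternate at random between two pairs of values. The steady state of this
system was found by Yechiali and Naor \cite{YN}. Its time-dependent behavior
has been studied mainly through Laplace transforms, which solve a quadratic
matrix equation (cf.\ Purdue \cite{Pu}, Neuts \cite{Ne}, and Latouche and
Ramaswami \cite{LR}). Transform methods also apply to more general modulated
queues; see Lucantoni {\em et al.}\ \cite{LCW} and, recently, Mandjes
{\em et al.}\ \cite{MRS}.

The situation is similar for the Wiener process with alternating drift and
variance. The matrix equations appear in Asmussen \cite{As}. The transform of
the first-passage time (FPT) was obtained by Guo \cite{Gu} and Hieber
\cite{Hi}, whereas Di Crescenzo {\em et al.}\ \cite{DDR} resort to simulation.

The closest results in the time domain are those of Di Crescenzo, Giorno,
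Krishna Kumar and Nobile \cite{DGKN}. They determine the transient and FPT
distributions of the queue and of its heavy-traffic limit when the environment
can switch only once, and they regard the general case as intractable.

In other settings the absence of closed forms has been proved. Monodromy
obstructs solvability by radicals and quadratures (Khovanskii \cite{Kh}).
Fres\'an and Jossen \cite{FJ} use the singularities of Laplace transforms to
exhibit an $E$-function that is not a polynomial in hypergeometric ones. Galois
theory also classifies the stationary transforms of reflected Brownian motion
in a quadrant (see the survey of Franceschi \cite{Fr}). The classes of functions
in these works are defined by algebraic and differential operations, whereas
transient formulas for queues rely on convolution as well.

\subsection{Motivations}

The remark in \cite{DGKN} raises two questions. What is the transient solution
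when switches occur in both directions? For which rates can it be put in finite
terms, as in the classical queue?

The second question is not settled by inspecting the Laplace transform.
Products in the time domain create transcendental transforms (that of $I_0(t)^2$
is an elliptic integral), and one must exclude that further products and
convolutions lead back to a new algebraic function. Theorem~\ref{t1} excludes
this, for the class of finite formulas defined in Section~\ref{s3}. It plays the
role that the theorem on ruler-and-compass constructions plays in geometry.

Let $\lambda_i>0$ and $\mu_i>0$ be the arrival and service rates in environment
$i$, let $\eta_i$ be the rate of leaving it, and put
$\nu_i=\lambda_i+\mu_i+\eta_i$. We prove in Theorem~\ref{t2} that finite
formulas exist if and only if one of the following holds:
\begin{description}
\item{\em (i)} $\eta_1\eta_2=0$;
\item{\em (ii)} $\lambda_1/\mu_1=\lambda_2/\mu_2$;
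\item{\em (iii)} $\nu_1=\nu_2$ and $\lambda_1\mu_1=\lambda_2\mu_2$;
\item{\em (iv)} $\nu_1=\nu_2$ and
$(\lambda_1-\lambda_2)(\mu_1-\mu_2)=-\eta_1\eta_2$.
\end{description}
Case {\em (i)} is the one solved in \cite{DGKN}, and case {\em (ii)} is a random
time change of an ordinary queue. We have not met cases {\em (iii)} and
{\em (iv)} in the literature.

\subsection{Plan of the paper}

In Section~\ref{s2} we parametrize the matrix equation rationally and invert
the transforms for all rates. Section~\ref{s3} defines finite formulas and
proves the general obstruction; it does not depend on the queueing model. In
Section~\ref{s4} we classify the rates, solve case {\em (iv)} explicitly, and
give the criterion for more than two environments. Section~\ref{s5} treats the
diffusion approximation.

\section{The queueing model}\label{s2}

Let $N(t)$ be the number of customers and $\mathscr E(t)\in\{1,2\}$ the
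environment, with $\eta_1,\eta_2\ge0$ and $\eta_1+\eta_2>0$. As in \cite{DGKN},
the initial state is $(j,1)$ with probability $p$ and $(j,2)$ with probability
$1-p$. We write $p_{n,i}(t)=\mathbb P[N(t)=n,\mathscr E(t)=i]$. For $j\ge1$,
$b_j(t)$ is the density of the FPT through level $0$. Stability is not assumed.
We put
\[
c_i=\lambda_i\mu_i,\quad \alpha=\lambda_1\mu_2,\quad \beta=\lambda_2\mu_1,\quad
\gamma=\alpha\beta=c_1c_2,\quad \kappa=\eta_1\eta_2 .
\]

\subsection{Laplace transforms}

We first recall the matrix-analytic description (cf.\ \cite{LR}). Let $Q$ be the
generator of $\mathscr E(t)$, $\Lambda=\diag(\lambda_i)$ and $M=\diag(\mu_i)$.
Let $Z_{il}(s)$ be the transform of the probability of being in $(1,l)$ at time
$t$, starting from $(1,i)$, without having visited level $0$. Set $G=ZM$ and
$R=\Lambda Z$. Then $G$ is the transform of the passage one level down, so the
transform of $b_j$ is $(p,1-p)\,G^j{\bf 1}$. Decomposing paths into upward
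excursions gives
\begin{equation}\label{Z}
Z^{-1}=sI-Q+\Lambda+M-\Lambda ZM .
\end{equation}
Let $P_{jn}(s)$ be the matrix of transforms of the transition probabilities from
level $j$ to level $n$. No service takes place at level $0$, so that
\begin{equation}\label{P00}
P_{00}=(Z^{-1}-M)^{-1}=(sI-Q)^{-1}(I-R).
\end{equation}
Conditioning on the lowest level visited, and on the last exits from the
successive levels, we get
\begin{equation}\label{Pjn}
P_{jn}=\sum_{l=1}^{\min(j,n)}G^{j-l}ZR^{n-l}+G^jP_{00}R^n .
\end{equation}
The transform of $p_{n,i}$ is the $i$-th entry of $(p,1-p)P_{jn}$.

Let $a_i=s+\nu_i$, and let $K$ be the off-diagonal part of $Q$. Then (\ref{Z})
reads
\begin{equation}\label{Za}
Z=\diag(a_1,a_2)^{-1}(I+KZ+\Lambda ZMZ).
\end{equation}
We shall also regard $a_1,a_2$ as independent variables. By the implicit
function theorem, for large $|a_1|,|a_2|$ Eq.~(\ref{Za}) has a unique small
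solution, holomorphic in $(1/a_1,1/a_2)$ at the origin. Define
\[
h(w)=\frac1w+\frac{\kappa}{(1-\alpha w)(1-\beta w)} .
\]

\begin{proposition}\label{p1}
Let $w=\det Z$, and let $x_1,x_2$ be the diagonal entries of $Z^{-1}$. Then
\begin{equation}\label{par}
Z=\begin{pmatrix} wx_2&\dfrac{\eta_1w}{1-\alpha w}\\[3mm]
\dfrac{\eta_2w}{1-\beta w}&wx_1\end{pmatrix},
\end{equation}
\begin{equation}\label{ax}
a_1=x_1+c_1wx_2,\qquad a_2=x_2+c_2wx_1,\qquad x_1x_2=h(w).
\end{equation}
Conversely, if $x_1,x_2$ are large, $w$ is small and (\ref{ax}) holds, then
(\ref{par}) is the small solution of (\ref{Za}).
\end{proposition}

\begin{proof}
The diagonal entries of $Z^{-1}=\diag(a_i)-K-\Lambda ZM$ give the first two
relations in (\ref{ax}). The other entries give $Z_{12}/w=\eta_1+\alpha Z_{12}$
and $Z_{21}/w=\eta_2+\beta Z_{21}$. The last relation in (\ref{ax}) says that
the matrix (\ref{par}) has determinant $w$. These steps are reversible, and in
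the converse the matrix is small because $wx_1x_2=1+O(w)$.
\end{proof}

Solving the linear relations in (\ref{ax}), we have
\begin{equation}\label{xa}
x_1=\frac{a_1-c_1wa_2}{1-\gamma w^2},\qquad
x_2=\frac{a_2-c_2wa_1}{1-\gamma w^2}.
\end{equation}
Thus all the transforms are rational in $s$ and in the single algebraic function
$w(s)$, which satisfies $w\sim s^{-2}$ as $s\to\infty$.

\subsection{Transient probabilities}

The matrix $(sI-Q)^{-1}$ is a linear combination of $1/s$ and
$1/(s+\eta_1+\eta_2)$. By (\ref{P00}) and (\ref{Pjn}), up to convolution with
$1$ and $e^{-(\eta_1+\eta_2)t}$, it is therefore enough to invert polynomials in
the entries of $Z$. For $u,v\ge0$ put $U=u+c_2wv$, $V=v+c_1wu$, and
\[
\mathcal I_n=\Bigl(\frac{h}{UV}\Bigr)^{n/2}I_n\bigl(2\sqrt{hUV}\bigr)
=\sum_{l\ge0}\frac{h^{l+n}(UV)^l}{l!\,(l+n)!},\qquad h=h(w).
\]
Moreover, let
\[
J=-\frac{d}{dw}\bigl[(1-\gamma w^2)h(w)\bigr]-c_2x_1^2-c_1x_2^2 .
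\]

\begin{proposition}\label{p2}
Let $F$ be a polynomial in the entries of $Z$, without constant term. Using
(\ref{par}) and $x_1x_2=h(w)$, write
\[
FJ=\Phi_0(w)+\sum_{n\ge1}\bigl[\Phi_n(w)x_1^n+\Psi_n(w)x_2^n\bigr],
\]
a finite sum with rational coefficients. Then $F(Z(s))$ is the transform of
\begin{equation}\label{inv}
f_0(t)+\int_0^te^{-\nu_1u-\nu_2(t-u)}B_F(u,t-u)\,du,
\end{equation}
where
\begin{equation}\label{BF}
B_F(u,v)=\Res_{w=0}\Bigl\{\Phi_0\mathcal I_0
+\sum_{n\ge1}(\Phi_nV^n+\Psi_nU^n)\,\mathcal I_n\Bigr\}.
\end{equation}
Here $f_0$ is obtained by keeping in $F$ only the pure powers $Z_{ii}^n$ and
replacing them by $e^{-\nu_it}(n/t)\,c_i^{-n/2}I_n(2t\sqrt{c_i})$.
\end{proposition}

\begin{proof}
Expand $F$ in powers of $1/a_1$ and $1/a_2$; the series can be inverted term by
term. For $1/a_2=0$ the small solution of (\ref{Za}) is $\diag(z,0)$, where
$1=a_1z-c_1z^2$, and symmetrically for $1/a_1=0$. Hence the terms containing
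only one of the variables give $f_0$. The other terms give the integral in
(\ref{inv}), with
\begin{equation}\label{tor}
B_F(u,v)=\frac1{(2\pi i)^2}\oint\!\!\oint F\,e^{ua_1+va_2}\,da_1\wedge da_2
\end{equation}
taken over a large torus.

Consider the torus $|w|=L^{-2}$, $|x_1|=L$, with $x_2=h(w)/x_1$ and $L$ large.
There $a_1=x_1(1+O(L^{-2}))$ and $a_2=(wx_1)^{-1}(1+O(L^{-2}))$. With the
orientation $d\arg w\wedge d\arg x_1$, its image is thus homotopic to the torus
in (\ref{tor}) within the region where $a_1,a_2$ are large. By
Proposition~\ref{p1} we may change variables. From (\ref{ax}) we get
\[
ua_1+va_2=Ux_1+Vx_2,\qquad da_1\wedge da_2=J\,dw\wedge\frac{dx_1}{x_1}.
\]
The constant terms in $x_1$ of $x_1^ne^{Ux_1+Vx_2}$ and $x_2^ne^{Ux_1+Vx_2}$ are
$V^n\mathcal I_n$ and $U^n\mathcal I_n$, respectively. This proves (\ref{BF}).
\end{proof}

\subsection{Busy period}

For the busy period the formula simplifies. We state it for $p=1$; the case
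$p=0$ follows by exchanging the environments.

\begin{corollary}\label{c1}
If $p=1$ then, with $v=t-u$,
\begin{align*}
b_1(t)={}&\sqrt{\frac{\mu_1}{\lambda_1}}\;
\frac{e^{-\nu_1t}}{t}\,I_1(2t\sqrt{c_1})\\
&+\int_0^te^{-\nu_1u-\nu_2v}\Res_{w=0}\Bigl\{(1-\gamma w^2)
\Bigl[\mu_1u\,\mathcal I_2+\frac{\eta_1\mu_2}{(1-\alpha w)^2}\,\mathcal I_1\Bigr]
\Bigr\}\,du .
\end{align*}
\end{corollary}

\begin{proof}
We must invert $\mu_1Z_{11}+\mu_2Z_{12}$. Let $\Phi(w)$ be holomorphic at $0$,
and define $B_\Phi$ by (\ref{tor}). The form $d(\Phi e^{ua_1+va_2}da_2)$ has zero
integral over the torus, and
$d\Phi\wedge da_2=\Phi'\,(c_2wx_1-x_2)\,dw\wedge dx_1/x_1$. Hence
$uB_\Phi=\Res\Phi'\,(U-c_2wV)\,\mathcal I_1$. Since $U-c_2wV=u(1-\gamma w^2)$,
\[
B_\Phi=\Res_{w=0}\;\Phi'(w)(1-\gamma w^2)\,\mathcal I_1 .
\]
This gives the contribution of $Z_{12}=\eta_1w/(1-\alpha w)$. Next,
$Z_{11}=(wa_2-c_2w^2a_1)/(1-\gamma w^2)$ by (\ref{xa}). In (\ref{tor}) the
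factors $a_1,a_2$ act as $\partial_u,\partial_v$, and
$\partial\mathcal I_1/\partial(UV)=\mathcal I_2$. Therefore
\[
B_{Z_{11}}=\Res_{w=0}
\frac{(1+\gamma w^2)(U+c_2wV)-2c_2w(V+c_1wU)}{1-\gamma w^2}\;\mathcal I_2 ,
\]
and the fraction equals $U-c_2wV=u(1-\gamma w^2)$.
\end{proof}

\section{Finite formulas}\label{s3}

The residues above are taken at an essential singularity, so they stand for
contour integrals or infinite series. We now specify what it would mean to
remove them.

\subsection{Definition and statement}

An algebraic function of $s$ is \emph{constructible} if it is obtained from
$\C(s)$ by finitely many rational operations and square roots. Equivalently, its
Galois group over $\C(s)$, which is also its monodromy group, is a $2$-group.

Let $\mathcal A$ be the set of functions on $(0,\infty)$ that extend
holomorphically to some sector $|\arg t|<\theta$, with a bound
$|f(t)|\le C|t|^{-n}e^{c|t|}$. A function $f\in\mathcal A$ is \emph{basic} if it
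is integrable near $0$ and its transform $\mathcal L[f]$ is a finite sum of
terms $u(s)e^{v(s)}$, with $u$ and $v$ constructible. The class $\mathcal F$ of
\emph{finite formulas} is the smallest class that contains $1/t$ and the basic
functions, and is closed under
\begin{description}
\item{-} complex linear combinations and products,
\item{-} derivatives and primitives,
\item{-} convolution of two functions that are integrable near $0$.
\end{description}
For instance, $e^{at}$, $I_n(at)$ and $t^{-1/2}e^{-b/t}$ are basic for
$a\in\C$, $n\in\mathbb Z$, $b\ge0$. Thus $\mathcal F$ also contains $t^{n/2}$,
$\log t$, and ${\rm Erfc}(a\sqrt t+b/\sqrt t)$ for real $a,b$. Infinite series,
quotients and compositions are not among the permitted operations.

\begin{theorem}\label{t1}
Let $f\in\mathcal F$ be integrable near $0$. Then $\mathcal L[f]$ continues
analytically along every path avoiding a finite set. If it has finitely many
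branches, its monodromy group is a $2$-group, so the number of branches is a
power of $2$. In particular, if $\mathcal L[f]$ is algebraic, it is
constructible.
\end{theorem}

The proof combines two known ideas. The transform of a product is continued by
moving a contour, as in Hurwitz \cite{Hu}; in homological form this is the
convolution of local systems of Katz \cite{Ka} and Dettweiler \cite{De}. The
other idea is that monodromy on a line with labelled punctures preserves
pro-$\ell$ structure, which is familiar from Anderson and Ihara \cite{AI}. We
use it with $\ell=2$.

\subsection{An invariant modulo 2}

Let a group $\Gamma$ act on an abelian group $\mathcal M$, and let $\mathfrak I$
be the ideal of $\mathbb Z\Gamma$ generated by the elements $g-1$. Call
$\mathcal M$ \emph{dyadic} if it is finitely generated over $\mathbb Z$ and
$\mathfrak I^n\mathcal M\subset2\mathcal M$ for some $n$. The last condition
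says that $\mathcal M/2\mathcal M$ has a finite filtration with trivial action
on the successive quotients.

Hence quotients, extensions and tensor products of dyadic modules are dyadic.
So are submodules $\mathcal M'\subset\mathcal M$. Indeed
$\mathfrak I^{nl}\mathcal M\subset2^l\mathcal M$, and
$2^l\mathcal M\cap\mathcal M'\subset2\mathcal M'$ as soon as $2^{l-1}$
annihilates the $2$-primary torsion of $\mathcal M/\mathcal M'$.

Let $F$ be a germ that continues along every path in $\C\setminus S$, with $S$
finite. Let $\mathcal M(F)$ be the additive group generated by its branches at
the base point. We call $F$ \emph{dyadic} if $\mathcal M(F)$ is a dyadic
$\pi_1(\C\setminus S)$-module. Moving the base point or enlarging $S$ does not
affect this property.

\begin{lemma}\label{l1}
Linear combinations, products, derivatives and primitives of dyadic germs are
dyadic. A germ with finitely many branches is dyadic if and only if its
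monodromy group is a $2$-group.
\end{lemma}

\begin{proof}
The modules of $cF$, $F'$, $F_1+F_2$ and $F_1F_2$ are subquotients of
$\mathcal M(F)$, $\mathcal M(F)$, $\mathcal M(F_1)\oplus\mathcal M(F_2)$ and
$\mathcal M(F_1)\otimes\mathcal M(F_2)$, respectively.

For a primitive of $F$, choose primitives of a $\mathbb Z$-basis of
$\mathcal M(F)$. The finitely many generators of $\pi_1$ and their inverses send
them to integer combinations of themselves, plus finitely many constants. These
primitives and constants generate an extension of $\mathcal M(F)$ by a module
with trivial action, and this extension contains a primitive of $F$.

If the monodromy group $\Gamma$ is a finite $2$-group, the augmentation ideal of
$\mathbb F_2\Gamma$ is nilpotent, so $F$ is dyadic. Conversely, let
$\mathcal M=\mathcal M(F)$ be dyadic and let $g\in\Gamma$ have odd order $q$.
The group $\mathcal N=(g-1)\mathcal M$ is annihilated by $1+g+\dots+g^{q-1}$, so
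$q\mathcal N\subset(g-1)\mathcal N$. Thus $q^{nl}\mathcal N\subset2^l\mathcal M$,
and hence $\mathcal N\subset2^l\mathcal M$, for every $l$. Since $\mathcal M$ is
free, $\mathcal N=0$ and $g=1$.
\end{proof}

The main step concerns products in the time domain.

\begin{lemma}\label{l2}
Let $f_1,f_2\in\mathcal A$ be bounded by $C|t|e^{c|t|}$ in a sector. If
$F_1=\mathcal L[f_1]$ and $F_2=\mathcal L[f_2]$ are dyadic, so is
$H=\mathcal L[f_1f_2]$.
\end{lemma}

\begin{proof}
Let $S_1,S_2$ be the singular sets of $F_1,F_2$, and let
$\mathcal B=\C\setminus(S_1+S_2)$. For $s\in\mathcal B$ the sets $S_1$ and
$s-S_2$ are disjoint. Hence the spaces $X_s=\C\setminus(S_1\cup(s-S_2))$ form a
locally trivial fibration over $\mathcal B$. On its total space consider the
local system $\mathcal V=\mathcal M(F_1)\otimes\mathcal M(F_2)$, whose factors
are pulled back by $x$ and by $s-x$. The groups $H_1(X_s;\mathcal V)$ are
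finitely generated and form a local system on $\mathcal B$.

\emph{The homology is dyadic.} The group $\pi_1(\mathcal B)$ acts trivially on
$H_1(X_s;\mathbb F_2)$, because small circles around the punctures generate it
and every puncture returns to its own place. The system $\mathcal V/2\mathcal V$
has a finite filtration, on the total space, with constant quotients. By the
exact homology sequences, $H_1(X_s;\mathcal V/2\mathcal V)$ has a filtration with
trivial action on the quotients. Since $\mathcal V$ is torsion-free,
$H_1(X_s;\mathcal V)/2$ embeds in this group. So $H_1(X_s;\mathcal V)$ is
dyadic.

A section of $\mathcal V$ defines a sum of branches of $F_1(x)F_2(s-x)$.
Integration in $x$ maps $H_1(X_s;\mathcal V)$ to holomorphic germs in $s$. A
compact cycle remains a cycle for nearby $s$, so this map turns parallel
transport into analytic continuation. Its image $\Pi$ is therefore a dyadic
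module of germs.

\emph{The branches of $H$ lie in $H+\Pi$.} Rotating the ray of integration, we
see that $F_1,F_2$ are holomorphic and $O(|x|^{-2})$ in a sector
$\Sigma=\{|\arg(x-\rho)|<\pi/2+\theta'\}$ with $\theta'>0$. Take $\rho$ so large
that $\Sigma$ avoids $S_1\cup S_2$, and let $\ell$ be the line
${\rm Re}\,x=\rho+1$. Near a real point $s_0>2\rho+2$,
\[
H(s)=\frac1{2\pi i}\int_\ell F_1(x)F_2(s-x)\,dx ;
\]
we include the factor $1/(2\pi i)$ in the definition of $\Pi$. Let $s(\tau)$ be
a smooth path in $\mathcal B$ starting at $s_0$. There is an isotopy of the
plane that fixes $S_1$, carries $s_0-S_2$ to $s(\tau)-S_2$, and is the identity
outside a disc. Enlarge the disc so that $s-x\in\Sigma$ whenever $x\in\ell$ lies
outside it and $s$ is near the path.

Move $\ell$ and its coefficient $F_1\otimes F_2$ by the isotopy. On the two
tails outside the disc, neither the contour nor the branches change. Hence the
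integrals converge, and by Cauchy's theorem they continue $H$ along the path.
If the path is a loop, the initial and final chains have the same tails, so
their difference is a compact cycle with coefficients in $\mathcal V$. The new
branch thus lies in $H+\Pi$.

It follows that $\mathcal M(H)\subset\mathbb ZH+\Pi$, which is an extension of a
cyclic module with trivial action by $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $\mathcal D$ be the set of $f\in\mathcal A$ such that $\mathcal L[t^nf]$ is
dyadic for some $n\ge0$ with $t^nf$ integrable near $0$. By Lemma~\ref{l1} this
then holds for every such $n$. It suffices to prove
$\mathcal F\subset\mathcal D$, and to apply the last part of Lemma~\ref{l1}.

The set $\mathcal D$ contains $1/t$ and the basic functions, and it is a linear
space. It is closed under products, by Lemma~\ref{l2} applied to $t^nf_1$ and
$t^nf_2$. The set $\mathcal A$ is closed under derivatives and primitives, and
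for large $n$
\[
\mathcal L[t^nf']=-s^{1-n}\frac d{ds}\bigl(s^n\mathcal L[t^{n-1}f]\bigr).
\]
So $f'\in\mathcal D$ if and only if $f\in\mathcal D$.

Finally, let $f_1,f_2\in\mathcal D$ be integrable near $0$. For small
$|\arg t|$, integrate $f_1(u)f_2(t-u)+f_2(u)f_1(t-u)$ along $[0,|t|/2]$ and then
along the circular arc to $t/2$. This continues $f_1*f_2$ holomorphically, and
shows that it belongs to $\mathcal A$, since $|t-u|\ge|t|/2$ on the path. Its
transform $\mathcal L[f_1]\mathcal L[f_2]$ is dyadic.
\end{proof}

As a first application, consider the $M/E_k/1$ queue with arrival rate $\lambda$
and phase rate $\mu$. If $B(s)$ is the busy-period transform, then
$\theta=s+\lambda-\lambda B$ solves $s=\theta-\lambda+\lambda\mu^k/(\mu+\theta)^k$.
The monodromy group is transitive on $k+1$ branches and contains a $k$-cycle, so
its order is divisible by $k(k+1)$. Hence for $k\ge2$ the busy-period density is
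not a finite formula.

\section{Analysis of the solvable cases}\label{s4}

\subsection{Classification of the rates}

\begin{theorem}\label{t2}
If one of the conditions (i)--(iv) of Section~\ref{s1} holds, then all the
functions $p_{n,i}(t)$ and $b_j(t)$ belong to $\mathcal F$. Otherwise none of
them does, whatever the values of $j$, $n$, $i$ and $p$.
\end{theorem}

\begin{proof}
Put $y=1/w+\gamma w$. Then $y^2-4\gamma=(1/w-\gamma w)^2$ and
$wh(w)=1+\kappa/(y-\alpha-\beta)$. Substituting (\ref{xa}) in $x_1x_2=h(w)$, we
find that $y$ is a root of the cubic
\[
T(y)=(y-\alpha-\beta)\bigl(y^2-4\gamma-a_1a_2y+c_1a_2^2+c_2a_1^2\bigr)
+\kappa(y^2-4\gamma).
\]

\emph{Step 1: $T$ is reducible over $\C(s)$ exactly in cases (i)--(iv).}
Since $T$ is monic over $\C[s]$, a root $y_0\in\C(s)$ is a polynomial. Then
$y_0-\alpha-\beta$ divides $\kappa(y_0^2-4\gamma)$, and hence it divides the
constant $\kappa(\alpha-\beta)^2$. This constant vanishes exactly in cases
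{\em (i)} and {\em (ii)}, and then $\alpha+\beta$ is a root. Otherwise $y_0$ is
a constant different from $\alpha+\beta$, and the coefficient of $s^2$ gives
$y_0=c_1+c_2$. With
$e=c_1+c_2-\alpha-\beta=(\lambda_1-\lambda_2)(\mu_1-\mu_2)$, we have
\[
T(c_1+c_2)=e\,(\nu_1-\nu_2)(c_2a_1-c_1a_2)+(e+\kappa)(c_1-c_2)^2 .
\]
This vanishes in cases {\em (iii)} and {\em (iv)}. Conversely, let it vanish,
with $e\ne0$. If $\nu_1\ne\nu_2$, the coefficient of $s$ forces $c_1=c_2$, and
the expression becomes $ec_1(\nu_1-\nu_2)^2\ne0$. So $\nu_1=\nu_2$, and
{\em (iii)} or {\em (iv)} holds.

When $T$ is reducible, $y$, $w$ and all the transforms are constructible. The
transforms are holomorphic and zero at infinity, so their inverses are entire
functions of exponential type, and thus basic. From now on let $T$ be
irreducible.

\emph{Step 2: the field $\C(s,w)$ has degree $6$ over $\C(s)$ and no quadratic
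subfield.} The field $E=\C(s,y)$ has degree $3$. Since $T$ is quadratic in $s$,
$[E:\C(y)]\le2=[\C(w):\C(y)]$. If $w\in E$, then $E=\C(w)$ and $s$ is a rational
function of $w$, contrary to $w\sim s^{-2}$. Hence
$\C(s,w)=E(\sqrt{y^2-4\gamma})$ has degree $2$ over $E$.

Suppose that it contains $\sqrt q$, with $q\in\C(s)$ not a square. Then
$\sqrt q\notin E$, so $y^2-4\gamma$ is $q$ times a square of $E$. Its norm to
$\C(s)$ is then $q^3$ times a nonzero square. But this norm is
\[
T(2\sqrt\gamma)\,T(-2\sqrt\gamma)=(\alpha-\beta)^2(c_1a_2^2-c_2a_1^2)^2,
\]
a contradiction. So every element of $\C(s,w)\setminus\C(s)$ has degree $3$ or
$6$. By Theorem~\ref{t1}, it remains to show that none of our transforms is
rational.

\emph{Step 3: the transforms are not rational.} Denote by a tilde the
automorphism $w\mapsto1/(\gamma w)$ of $\C(s,w)$ over $E$, and let $s\to+\infty$.
Each of our transforms is positive and tends to $0$. We show that its conjugate
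lacks one of these properties.

We have $\tilde w\sim s^2/\gamma$. By (\ref{par}) and (\ref{xa}),
\[
\tilde Z_{ii}\sim s/c_i,\qquad \tilde Z_{12}\to-\eta_1/\alpha<0,\qquad
\tilde Z_{21}\to-\eta_2/\beta<0 .
\]
Consider a product of $l\ge1$ factors chosen among
$\tilde Z,\tilde G,\tilde R$. Its diagonal entries are asymptotic to positive
multiples of $s^l$, and its other entries to negative multiples of $s^{l-1}$.
This settles the case of $b_j$.

The diagonal entries of $\tilde Z^{-1}$ tend to $0$, and the others are
asymptotic to positive multiples of $s^{-2}$. By (\ref{P00}), the diagonal
entries of $\tilde P_{00}$ tend to $-1/\mu_i$, and the others are negative and
$O(s^{-2})$. This settles the case $j=n=0$.

If $j+n\ge1$, the last term of (\ref{Pjn}) dominates every entry of
$\tilde P_{jn}$. The diagonal entries are asymptotic to negative multiples of
$s^{j+n}$, and the others to positive multiples of $s^{j+n-1}$. So no entry of
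$(p,1-p)\tilde P_{jn}$ tends to $0$.
\end{proof}

\begin{corollary}\label{c2}
Let $\eta_1\eta_2>0$, and suppose that exactly one of the equalities
$\lambda_1=\lambda_2$ and $\mu_1=\mu_2$ holds. Then no $p_{n,i}(t)$ and no
$b_j(t)$ is a finite formula.
\end{corollary}

Thus switching only the arrival rate, or only the speed of the server, already
rules out finite formulas. We now look at the solvable cases.

\subsection*{$\bullet$ Cases {\it (i)}--{\it (iii)}}

In case {\em (i)} the transforms are rational in $s$ and in the two roots
$\sqrt{a_i^2-4c_i}$. Hence the series in \cite{DGKN} reduce to finitely many
derivatives and convolutions of exponentials and Bessel functions. In cases
{\em (ii)} and {\em (iii)} the proof gives nested square roots. Their inverses
are basic in our sense, but we do not claim that they can be built from Bessel
functions alone.

\subsection*{$\bullet$ Case {\it (iv)}}

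Here $\lambda_1-\lambda_2$ and $\mu_1-\mu_2$ have sum $\eta_2-\eta_1$ and product
$-\eta_1\eta_2$. Up to exchanging the environments, this means
\begin{equation}\label{cross}
\lambda_1=\lambda_2+\eta_2,\qquad \mu_2=\mu_1+\eta_1 .
\end{equation}
The system is then solved by two ordinary queues with \emph{crossed} rates. Let
$\widehat g_{\lambda,\mu}(t)=\sqrt{\mu/\lambda}\,e^{-(\lambda+\mu)t}
I_1(2t\sqrt{\lambda\mu})/t$ be the classical busy-period density, and put
\[
g_1(t)=\widehat g_{\lambda_1,\mu_2}(t),\qquad
g_2(t)=e^{-(\eta_1+\eta_2)t}\,\widehat g_{\lambda_2,\mu_1}(t).
\]

\begin{proposition}\label{p3}
Under (\ref{cross}), the busy-period density is given by
\begin{align*}
(\alpha-\beta)\,b_1={}&p\,\bigl[\mu_1\eta_2\,g_1+\lambda_2\eta_1\,g_2
+\eta_1\,g_1*(\lambda_1g_1-\lambda_2g_2)\bigr]\\
&+(1-p)\bigl[\lambda_1\eta_1\,g_1+\mu_2\eta_2\,g_2
+\eta_2\,g_2*(\lambda_1g_1-\lambda_2g_2)\bigr].
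\end{align*}
\end{proposition}

\begin{proof}
We have $a_1=a_2=a=s+\lambda_1+\mu_2$ and $\alpha>\beta$. Write the transforms of
$g_1,g_2$ as $\mu_2\varphi$, $\mu_1\psi$, so that
$a=1/\varphi+\alpha\varphi=1/\psi+\beta\psi$. Put $w=\varphi\psi$ and
$\chi=aw/(1-\gamma w^2)$. These relations give $\varphi=\chi(1-\beta w)$ and
$\psi=\chi(1-\alpha w)$. Define $x_i$ by (\ref{xa}), that is,
$wx_i=\chi(1-c_iw)$. Since $c_1+c_2=\alpha+\beta-\kappa$,
\[
wx_1x_2=\frac{(1-c_1w)(1-c_2w)}{(1-\alpha w)(1-\beta w)}=wh(w).
\]
So the converse part of Proposition~\ref{p1} applies. It gives
\[
Z_{ii}=\frac{(\alpha-c_{3-i})\varphi+(c_{3-i}-\beta)\psi}{\alpha-\beta},\qquad
Z_{12}=\eta_1\varphi\chi,\qquad Z_{21}=\eta_2\psi\chi,
\]
where $\chi=(\alpha\varphi-\beta\psi)/(\alpha-\beta)$. Inverting
$(p,1-p)ZM{\bf 1}$ and using (\ref{cross}), we obtain the result.
\end{proof}

\subsection{More than two environments}

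Eqs.~(\ref{Z})--(\ref{Pjn}) hold for an environment with $m$ states, an
arbitrary generator $Q$ and positive rates $\lambda_i,\mu_i$. The inverse
transforms of the entries of $G$ are the busy-period densities with given
initial and final environment. Let
\[
\Delta(z)=\det\bigl[\Lambda z^2-(sI-Q+\Lambda+M)z+M\bigr].
\]

\begin{proposition}\label{p4}
The following are equivalent: (a) all transition probabilities belong to
$\mathcal F$; (b) all $m^2$ busy-period densities belong to $\mathcal F$;
(c) the Galois group of $\Delta$ over $\C(s)$ is a $2$-group. In particular, they
fail if $\Delta$ is irreducible and $m$ is not a power of $2$.
\end{proposition}

\begin{proof}
By (\ref{Z}), the matrix defining $\Delta$ equals $(\Lambda z-Z^{-1})(zI-G)$.
Since $sZ\to I$, there are $m$ small roots $z\sim\mu_i/s$, which are the
eigenvalues of $G$, and $m$ large roots $z\sim s/\lambda_i$. The columns of
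$\binom IG$ span the invariant subspace of the block companion matrix that
belongs to the small roots. So the entries of $G$ lie in the splitting field of
$\Delta$. By Theorem~\ref{t1}, (\ref{P00}) and (\ref{Pjn}), each of (a) and (b)
is equivalent to the constructibility of $G$, and (c) implies it.

Conversely, let the entries of $G$ lie in the field $\mathbb L$ of constructible
functions, which is normal over $\C(s)$. Let $z$ be a root of $\Delta$, and let
$q_z$ be its minimal polynomial over $\mathbb L$, of degree $n$. The
characteristic polynomial of $G$ has coefficients in $\mathbb L$, so the roots of
$q_z$ are all small or all large. Hence $u_z=z^n/q_z(0)$ is bounded at infinity.
So are its conjugates over $\C(s)$, which have the same form.

Moreover, $u_z$ is integral over $\C[s]$, because the extreme coefficients of
$\Delta$ are the nonzero constants $\det\Lambda$ and $\det M$. Its minimal
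polynomial thus has bounded polynomial coefficients, and $u_z$ is constant.
Therefore $z^n\in\mathbb L$, and the roots of $q_z$ are the multiples of $z$ by
the $n$-th roots of unity. But the ratio of two small roots, or of two large
ones, has a positive limit. So $n=1$, and every root is constructible.
\end{proof}

\section{Diffusion approximation}\label{s5}

The heavy-traffic limit in \cite{DGKN} is a Wiener process $X(t)$, reflected at
$0$, with drift $\lambda_i^*-\mu_i^*$ and infinitesimal variance $\omega_i^2>0$
in environment $i$. It starts from $y\ge0$, with the environment distributed as
before. Let $f_i(x,t)$ be the continuous version of the density of
$(X(t),\mathscr E(t))$ at $(x,i)$. For $y>0$, let $k(0,t|y)$ be the FPT density
through $0$. We put
\[
D_i=\frac{\omega_i^2}2,\qquad \delta_i=\frac{\lambda_i^*-\mu_i^*}{\omega_i^2},
\qquad \kappa_i=\frac{\eta_i}{D_i},\qquad C_i=\frac{s+\eta_i}{D_i}+\delta_i^2,
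\]
and $d=\delta_1-\delta_2$, $D=\diag(D_i)$, $\delta=\diag(\delta_i)$.

\subsection{Probability densities}

By the implicit function theorem, for large $|s|$ the system
\begin{equation}\label{xi}
\xi_i^2+\zeta=C_i\quad(i=1,2),\qquad r=\xi_1+\xi_2,\qquad
\zeta=\frac{\kappa_1\kappa_2}{r^2-d^2}
\end{equation}
has a solution $\xi_i=\sqrt{s/D_i}\,(1+O(1/s))$, where the last factor is
holomorphic in $1/s$. Define
\[
\Theta_\pm=\begin{pmatrix}\xi_1\pm\delta_1&-\kappa_1/(r\mp d)\\
-\kappa_2/(r\pm d)&\xi_2\pm\delta_2\end{pmatrix}.
\]
All these quantities are elementary functions of $r$. Indeed, eliminating $s$
from (\ref{xi}) gives $D_1\xi_1^2-D_2(r-\xi_1)^2=\varepsilon$, where
$\varepsilon=\eta_1-\eta_2+D_1\delta_1^2-D_2\delta_2^2-(D_1-D_2)\zeta$. Hence
\[
\xi_1=\frac{D_2r^2+\varepsilon}{D_2r+\sqrt{D_1D_2r^2+(D_1-D_2)\varepsilon}},
\qquad s(r)=D_1(\xi_1^2+\zeta-\delta_1^2)-\eta_1,
\]
with the square root asymptotic to $r\sqrt{D_1D_2}$.

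\begin{proposition}\label{p5}
The transform of $k(0,t|y)$ is $(p,1-p)e^{-y\Theta_+}{\bf 1}$. The transform of
$f_i(x,t)$ is the $i$-th entry of $(p,1-p)W(y,x)$, where
\begin{align*}
W(y,x)=\bigl[&e^{-(y-x)\Theta_+}1_{\{y\ge x\}}+e^{-(x-y)\Theta_-}1_{\{y<x\}}\\
&+e^{-y\Theta_+}\Theta_+^{-1}\Theta_-e^{-x\Theta_-}\bigr]
(\Theta_++\Theta_-)^{-1}D^{-1}.
\end{align*}
If $F$ is one of these transforms, then for $t>0$ and large $r_0$ the
corresponding density is the absolutely convergent integral
\begin{equation}\label{rint}
\frac1{2\pi i}\int_{r_0-i\infty}^{r_0+i\infty}e^{ts(r)}F(s(r))\,s'(r)\,dr .
\end{equation}
\end{proposition}

\begin{proof}
Using (\ref{xi}), one checks entry by entry that
$D(\Theta_\pm^2\mp2\delta\Theta_\pm)+Q-sI=0$. So $e^{\mp y\Theta_\pm}$ solve the
backward equation $D(\phi''+2\delta\phi')+(Q-sI)\phi=0$. For large real $s$,
$e^{-y\Theta_+}$ is bounded and equals $I$ at $y=0$. The function $W(\cdot,x)$,
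for $x>0$, is continuous, decays at infinity and solves the equation for
$y\ne x$. Its derivative vanishes at $0$ and jumps by $-D^{-1}$ at $x$. It\^o's
formula therefore identifies the first as the FPT transform and the second as
the resolvent density.

We have $\Theta_\pm=\diag(\sqrt{s/D_i})+O(1)$. Hence, for large $|s|$, $F$ is
holomorphic in $|\arg s|<\pi$, and
\begin{equation}\label{bd}
|F|\le Ce^{C\sqrt{|s|}}\quad(|\arg s|<\pi),\qquad
F=O(|s|^{-1/2})\quad(|\arg s|\le3\pi/4).
\end{equation}
By the second bound, the inversion contour may be bent along two rays of
argument $\pm3\pi/4$. This shows that the density belongs to $\mathcal A$ and is
integrable near $0$. Since $s(r)=\sigma r^2+O(1)$ with $\sigma>0$, the line
${\rm Re}\,r=r_0$ is mapped within bounded distance of a parabola opening to the
left. The first bound allows us to move the contour there, which gives
(\ref{rint}).
\end{proof}

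\subsection{Classification of the parameters}

\begin{theorem}\label{t3}
The densities $f_i(x,\cdot)$ and $k(0,\cdot|y)$ all belong to $\mathcal F$ if
one of the following holds:
\begin{description}
\item{(i)} $\eta_1\eta_2=0$;
\item{(ii)} $(\lambda_1^*-\mu_1^*)/\omega_1^2=(\lambda_2^*-\mu_2^*)/\omega_2^2$;
\item{(iii)} $\omega_1^2=\omega_2^2$ and
$\eta_1+(\lambda_1^*-\mu_1^*)^2/(2\omega_1^2)
=\eta_2+(\lambda_2^*-\mu_2^*)^2/(2\omega_2^2)$.
\end{description}
Otherwise none of them does, whatever the values of $x$, $y$, $i$ and $p$.
\end{theorem}

\begin{proof}
From (\ref{xi}) we have $\xi_1-\xi_2=(C_1-C_2)/r$. So the entries of
$\Theta_\pm$ lie in $\C(s,r)$, and $\rho=r^2$ is a root of
\[
T^*(\rho)=(\rho-d^2)\bigl[\rho^2-2(C_1+C_2)\rho+(C_1-C_2)^2\bigr]
+4\kappa_1\kappa_2\rho .
\]
A root $\rho_0\in\C(s)$ is a polynomial, and $\rho_0-d^2$ divides
$4\kappa_1\kappa_2d^2$. Outside cases {\em (i)} and {\em (ii)}, $\rho_0$ is thus a
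constant different from $d^2$, and the bracket is constant in $s$. This forces
$C_1-C_2$ to be constant and $\rho_0=0$. Then $T^*(0)=0$ gives $C_1=C_2$, which
is {\em (iii)}. Conversely, in each of the three cases $d^2$ or $0$ is a root.
Then $r$ and the eigenvalues of $\Theta_\pm$ are constructible, and the densities
are basic.

Now let $T^*$ be irreducible, so that $[\C(s,r):\C(s)]$ is $3$ or $6$. The norm
of $\rho$ from $\C(s,\rho)$ to $\C(s)$ is the square $d^2(C_1-C_2)^2$. As in
Step~2 of the proof of Theorem~\ref{t2}, $\C(s,r)$ has no quadratic subfield. Let
$F$ be one of the transforms. Every loop that fixes $r$ fixes $F$, so the number
of branches of $F$ is the degree of a subfield of $\C(s,r)$. It is therefore $1$,
$3$ or $6$. By Theorem~\ref{t1} we need only exclude the value $1$.

If $F$ were single-valued, (\ref{bd}) and the Phragm\'en--Lindel\"of principle
would make it bounded, and hence holomorphic, at infinity. Being positive for
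large real $s$, it would be asymptotic to $cs^{-n}$, with $c>0$ and $n$ an
integer. This is false for the FPT density, and for $x\ne y$, since then $F$
decays faster than any power.

Finally, $W(0,0)=\Theta_+^{-1}D^{-1}$, and for $x=y>0$ we have
$W=(\Theta_++\Theta_-)^{-1}D^{-1}$ up to a term that decays faster than any
power. Since $\eta_1\eta_2>0$, in both cases the diagonal entries have exact
order $s^{-1/2}$ and the others have exact order $s^{-3/2}$. Neither exponent is
an integer.
\end{proof}

\section*{Concluding remarks}

We have obtained the transient and FPT distributions of the alternating $M/M/1$
queue, and of its diffusion approximation, with switches in both directions.
The formulas contain one contour integration. Theorems~\ref{t2} and~\ref{t3}
determine exactly when they can be replaced by finite formulas in the sense of
Section~\ref{s3}. This confirms the intractability noted in \cite{DGKN}, in a
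precise form and with a complete list of exceptions.

Theorem~\ref{t1} applies to any model with algebraic Laplace transforms, such as
a level-independent quasi-birth-death process with finitely many phases. Its
proof depends on the prime $2$. It makes no claim about formulas that use, for
instance, Bessel functions of order $1/3$.

\end{document}
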